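# How Many Parameter Estimates Does Adaptive Safety Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor and Ames combine an adaptive Control Lyapunov Function (aCLF) with an adaptive Control Barrier Function (aCBF) by running two estimates of the same $p$ unknown parameters. We ask how far this design can be reduced. Suppose the aCBF certifies a bounded region, meets its gain condition strictly, and is compatible with a family of ordinary Lyapunov functions. Then one estimate gives both safety and convergence, with no aCLF, matching condition or excitation. This order is optimal: on some plants of this class, no locally Lipschitz controller with fewer than $p$ states is safe. Estimates of different barriers cannot be merged in general. We construct plants with $N<p$ aCBFs on which every safe, locally Lipschitz controller with uniformly bounded state and input needs $N(p-N)$ states. Finally, we show that the two-estimate quadratic program can diverge exponentially, even when both estimates start at the true parameter.

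## I. Introduction

A controller for an uncertain plant is usually asked to reach a goal and to respect constraints on the way. Adaptive control offers a certificate for each task: the aCLF of Krstić and Kokotović [2] and the aCBF of Taylor and Ames [1]. Each prescribes its own update law. Since the two laws differ, the Quadratic Program (QP) that unites them in [1] carries two estimates of one parameter vector. Later designs retain this duplication [3], [4], and [5] states that its two update laws require it.

One estimate is known to suffice in several other settings. An external identifier can serve both tasks, with safety in the input-to-state sense [6] or with an error margin that vanishes under persistent excitation [7]. Barrier Lyapunov backstepping uses one estimate for strict-feedback plants [8]. When neither certificate depends on the parameter, the two can be added, as in [9] for known models and [10] for adaptive control.

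The difficulty lies in certificates that depend on the estimate, which are typical when the uncertainty is unmatched. Each such certificate imposes its constraint on its own modified plant. The two modified plants differ, so the sum of the certificates need not certify anything.

This paper makes three contributions.

1. **The Lyapunov estimate can be removed** (Theorem 2). We assume a strict gain condition and compatibility of the constraints. We also assume either a bounded certified region, or a parameter-free radially unbounded Lyapunov function with barriers bounded above.
2. **The barrier estimates cannot be removed in general** (Theorem 3). With one barrier, the worst-case order of a locally Lipschitz controller is exactly $p$. With $N<p$ barriers, the worst-case order of a locally Lipschitz, uniformly bounded controller lies between $N(p-N)$ and $Np$. Thus $N-1$ estimates are too few when $p>N^2$.
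3. **Separate estimates can destroy stability** (Theorem 4). This happens on a planar polynomial plant with matched uncertainty, whose two constraints are compatible for every parameter value.

To our knowledge these results are new. Our estimate is an integrator state plus a state-dependent correction, a form familiar from immersion and invariance [11]. Parameter-dependent Lyapunov families are handled by other means in [12] and [4]. Bounding the dimension of a continuous encoding by the Borsuk–Ulam theorem is a classical technique [13], and memory lower bounds for regression appear in [14], [15].

Sections II and III review aCLFs and aCBFs. Section IV removes the second estimate, and Section V proves the lower bounds. Section VI compares the two designs on an example.

## II. Adaptive Control Lyapunov Functions

Consider the system
$$\dot x=v(x,\theta^\star,u):=f(x)+F(x)\theta^\star+g(x)u, \tag{1}$$
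with $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$, and $f,F,g$ locally Lipschitz. The initial state lies in a compact set $X_0$. The unknown constant $\theta^\star$ lies in the ball $B=\{\theta\in\mathbb R^p:|\theta-\psi_0|\le c\}$.

The state space $\mathcal X$ is any closed set containing all states reachable from $X_0$ with $\theta^\star\in B$. One may always take $\mathcal X=\mathbb R^n$. All certificates are defined on $\mathbb R^n\times\mathbb R^p$ and have locally Lipschitz gradients.

The control goal is $Q(x(t))\to0$ with bounded solutions, where $Q\ge0$ is continuous. For positive definite $Q$ this gives $x(t)\to0$.

**Definition 1** (*aCLF* [2]). Given $V_a(x,\hat\theta)\ge0$ and a gain $\Gamma_V\succ0$, let $\lambda_V=\hat\theta+\Gamma_V\nabla_{\hat\theta}V_a$. We call $V_a$ an aCLF with rate $Q$ if, for all $x\in\mathcal X$ and all $\hat\theta$, some $u\in\mathcal U$ satisfies
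$$\nabla_xV_a^\top v(x,\lambda_V,u)\le-Q(x). \tag{2}$$

Let $V=V_a+\frac12(\theta^\star-\hat\theta)^\top\Gamma_V^{-1}(\theta^\star-\hat\theta)$. For any motion of the estimate, the chain rule gives
$$\dot V=\nabla_xV_a^\top\dot x-(\theta^\star-\lambda_V)^\top\Gamma_V^{-1}\dot{\hat\theta}. \tag{3}$$
Hence $\dot V\le -Q$ under (2) and the update law
$$\dot{\hat\theta}=\Gamma_VF^\top\nabla_xV_a. \tag{4}$$

## III. Adaptive Control Barrier Functions

**Definition 2** (*aCBF* [1]). Given $h(x,\psi)$ and a gain $\Gamma\succ0$, call $\lambda=\psi-\Gamma\nabla_\psi h$ the *model* of $h$. Then $h$ is an aCBF if, for all $x\in\mathcal X$ and all $\psi$, some $u\in\mathcal U$ satisfies
$$\nabla_xh^\top v(x,\lambda,u)\ge0. \tag{5}$$

Let $H(x,\psi,\theta)=h(x,\psi)-\frac12(\theta-\psi)^\top\Gamma^{-1}(\theta-\psi)$. Along solutions we evaluate $H$ at $\theta=\theta^\star$. For any locally Lipschitz motion of $\psi$,
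$$\dot H=\nabla_xh^\top\dot x+(\theta^\star-\lambda)^\top\Gamma^{-1}\dot\psi \tag{6}$$
almost everywhere. Hence $\dot H\ge0$ under (5) and
$$\dot\psi=-\Gamma F^\top\nabla_xh,\qquad\psi(0)=\psi_0. \tag{7}$$

We use the gain condition of [1] in strict form:
$$h(x_0,\psi_0)>\frac{c^2}{2\underline\gamma}\quad\text{for all }x_0\in X_0, \tag{8}$$
where $\underline\gamma$ is the least eigenvalue of $\Gamma$. It makes $H(0)$ positive, which gives the following result.

**Theorem 1** ([1]). *Under (5), (7) and (8), $h(x(t),\psi(t))\ge H(t)>0$ for as long as the solution exists.*

The unified controller of [1] runs both (4) and (7), and solves
$$\min_{u\in\mathcal U,\ \delta\ge0}\ \tfrac12|u|^2+J(x,\delta)\quad\text{s.t.}\quad\nabla_xV_a^\top v(x,\lambda_V,u)\le-Q+\delta\ \text{ and (5)}. \tag{9}$$
The penalty $J$ is continuous and nondecreasing in $\delta$. We omit the soft input bounds of [1].

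With $N$ barriers $h_1,\dots,h_N$, each has its own $\Gamma_i$, $\psi_i$, $\lambda_i$ and $H_i$. If all $N$ constraints hold, Theorem 1 keeps the closed loop in the *certified region*
$$\Omega=\{(x,\psi_1,\dots,\psi_N):\ x\in\mathcal X,\ \exists\,\theta\in B\ \text{with }H_i(x,\psi_i,\theta)\ge0\text{ for all }i\}.$$
This set is closed. It is bounded if, for example, each $h_i$ is bounded above and the sets $\{x:h_1(x,\psi)\ge0\}$ lie in a common bounded set.

Our lower bounds cover controllers whose states need not be estimates.

**Definition 3** (*Safe Controller of Order $d$*). A controller of order $d$ has the form
$$\dot z=\tau(x,z),\qquad u=k(x,z)\in\mathcal U,\qquad z\in\mathbb R^d,$$
with $\tau,k$ locally Lipschitz and $z(0)$ a continuous function of $x(0)$. It is *safe* if, for all $x(0)\in X_0$ and $\theta^\star\in B$, the solution exists for all $t\ge0$ and $x(t)$ stays in
$$\mathcal C=\{x:\text{for each }i\text{ there is a }\psi\text{ with }h_i(x,\psi)\ge0\}.$$
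It is *uniformly bounded* if $z$ and $u$ stay in one bounded set along all these solutions.

## IV. Convergence Without a Second Estimate

We replace the aCLF by a family of ordinary Lyapunov functions, one for each frozen parameter $\vartheta$. The family is evaluated at the model of the first barrier.

**Definition 4** (*Compatible Lyapunov Family*). A function $W(x,\vartheta)\ge0$ is compatible with $h_1,\dots,h_N$ if there is a continuous feedback $k:\mathbb R^n\times\mathbb R^{Np}\to\mathcal U$ such that, on $\Omega$, the input $u=k$ satisfies (5) for every barrier and
$$\nabla_xW(x,\lambda_1)^\top v(x,\lambda_1,u)\le-Q(x). \tag{10}$$

*Remark 1.* Inequality (10) is the usual Lyapunov inequality for the plant with known parameter $\lambda_1$. For one barrier and parameter-free certificates, Definition 4 requires (2) and (5) to be jointly feasible only when $\hat\theta=\psi$. The program (9) also encounters pairs with $\hat\theta\ne\psi$.

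**Theorem 2.** *Let $h_1,\dots,h_N$ satisfy (8), and let $W$ be a compatible Lyapunov family. Assume either that*

*(a) $\Omega$ is bounded, or that*

*(b) $W$ is independent of $\vartheta$ and radially unbounded, and every $h_i$ is bounded above.*

*Then there is a controller with $Np$ states that generates estimates $\psi_1,\dots,\psi_N$ with the following property. For all $x(0)\in X_0$ and $\theta^\star\in B$, every solution exists for all $t\ge0$, is bounded, and satisfies*
$$h_i(x(t),\psi_i(t))>0\ \text{ for all }i,t,\qquad Q(x(t))\to0.$$
*If $k$ is locally Lipschitz, this is a safe controller of order $Np$.*

The main idea concerns the term $\nabla_\vartheta W^\top\dot\lambda$ in the derivative of $W(x,\lambda)$, which has no sign. We use instead the tangent plane of $W(x,\cdot)$ at $\lambda$, evaluated at $\theta^\star$. In its derivative that term cancels, and the remaining terms have the same form as (6). One integrator then serves both certificates.

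*Proof.* We drop the index on the first barrier.

**The controller.** Let $\Lambda(x,\psi)=\Gamma\nabla_\vartheta W(x,\lambda(x,\psi))$. In case (b), $\Lambda=0$. In case (a), multiply $\Lambda$ by a smooth compactly supported cutoff equal to one on the projection of $\Omega$ to $(x,\psi)$. In both cases $\Lambda$ is now globally Lipschitz. For small $\varepsilon>0$, the contraction principle shows that
$$\psi=\eta+\varepsilon\Lambda(x,\psi) \tag{11}$$
defines $\psi$ as a Lipschitz function of $(x,\eta)$.

The controller states are $\eta,\psi_2,\dots,\psi_N$. The estimates $\psi_2,\dots,\psi_N$ follow (7), and
$$\dot\eta=-\Gamma F^\top\big(\nabla_xh(x,\psi)-\varepsilon\nabla_xW(x,\lambda)\big),\qquad \eta(0)=\psi_0-\varepsilon\Lambda(x(0),\psi_0). \tag{12}$$
Thus $\psi(0)=\psi_0$. The input is $u=k(x,\psi,\psi_2,\dots,\psi_N)$.

**The composite function.** Define
$$T=W(x,\lambda)+\nabla_\vartheta W(x,\lambda)^\top(\theta^\star-\lambda).$$
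Along a solution, $\psi$, $\lambda$ and $T$ are locally Lipschitz in time. On any interval spent in $\Omega$, (11) gives $\varepsilon\nabla_\vartheta W=\Gamma^{-1}(\psi-\eta)$. The two terms $\pm\nabla_\vartheta W^\top\dot\lambda$ in $\dot T$ cancel, so almost everywhere
$$\varepsilon\dot T=\varepsilon\nabla_xW^\top\dot x+(\theta^\star-\lambda)^\top\Gamma^{-1}(\dot\psi-\dot\eta).$$
Subtract this from (6), and then use (12), (5) and (10):
$$\begin{aligned}\dot H-\varepsilon\dot T&=(\nabla_xh-\varepsilon\nabla_xW)^\top\dot x+(\theta^\star-\lambda)^\top\Gamma^{-1}\dot\eta\\&=(\nabla_xh-\varepsilon\nabla_xW)^\top v(x,\lambda,u)\\&\ge\varepsilon Q(x).\end{aligned} \tag{13}$$

**Safety.** By (8) and compactness, there is $\mu>0$ with $H_i(0)\ge\mu$ for all $i$, $x(0)$ and $\theta^\star$. There is also $M$, independent of $\varepsilon$, $x(0)$ and $\theta^\star$, such that $T(0)\le M$ and $T\ge-M$ on $\Omega$. In case (a) this follows from compactness, and in case (b) from $T=W\ge0$.

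Choose $\varepsilon$ with $2\varepsilon M<\mu$. As long as all $H_i$ are positive, the solution is in $\Omega$, and so
$$H\ge\mu-2\varepsilon M>0,\qquad H_i\ge\mu\quad(i\ge2).$$
By continuity, no $H_i$ ever reaches zero. Hence $h_i\ge H_i>0$ on the maximal interval of existence.

**Convergence.** In case (a) the solution is bounded because it stays in $\Omega$. In case (b), $H_i>0$ and $\sup h_i<\infty$ bound each $\psi_i$, while (13) gives $\varepsilon W\le\sup h+\varepsilon M$, which bounds $x$.

In both cases the solution is therefore global and $H-\varepsilon T$ is bounded. By (13), $Q(x(\cdot))$ is integrable. It is also uniformly continuous, so it tends to zero by Barbalat's lemma. ∎

*Remark 2.* The barrier, its gain and its constraint are those of [1]. Only the way $\psi$ is generated has changed. The price is in the transient: the bound on $\int Q\,dt$ from (13) scales as $1/\varepsilon$, and $\varepsilon$ is limited by the slack in (8).

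When $\Omega$ is unbounded and both certificates depend on the estimate, a given aCLF and aCBF can still be merged under convexity.

**Proposition 1.** *Let $N=1$. Let $V_a$ and $h$ be $C^2$, with $h$ bounded above and satisfying (8). Let $V_a$ be radially unbounded in $x$, uniformly for bounded $\hat\theta$. Suppose that*
$$A_V=V_a+\tfrac12\hat\theta^\top\Gamma_V^{-1}\hat\theta,\qquad A_h=\tfrac12\psi^\top\Gamma^{-1}\psi-h$$
*are strongly convex in $\hat\theta$ and $\psi$, respectively. Suppose also that a continuous feedback $k(x,\hat\theta,\psi)\in\mathcal U$ satisfies (2) and (5) wherever $x\in\mathcal X$ and $\lambda_V=\lambda$. Then the conclusion of Theorem 2 holds with $p$ states.*

*Proof.* Given $(x,\eta)$, let $(\hat\theta,\psi)$ minimize $\varepsilon A_V+A_h$ subject to $\varepsilon\Gamma_V^{-1}\hat\theta+\Gamma^{-1}\psi=\eta$. The minimizer is unique, and it is $C^1$ by the implicit function theorem. Since $\nabla_{\hat\theta}A_V=\Gamma_V^{-1}\lambda_V$ and $\nabla_\psi A_h=\Gamma^{-1}\lambda$, the Lagrange condition reads $\lambda_V=\lambda$. Take $u=k$ and
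$$\dot\eta=F^\top(\varepsilon\nabla_xV_a-\nabla_xh),\qquad\eta(0)=(\varepsilon\Gamma_V^{-1}+\Gamma^{-1})\psi_0.$$
Then (3) and (6) give $\dot H-\varepsilon\dot V\ge\varepsilon Q$, as in (13).

Up to a constant, $H-\varepsilon V=\eta^\top\theta^\star-(\varepsilon A_V+A_h)$. Its initial value is thus at least its value at $\hat\theta=\psi=\psi_0$. For small $\varepsilon$ that value is positive on $X_0\times B$, by (8). Hence $0\le\varepsilon V<H\le\sup h$ at all times. This gives safety and boundedness, and convergence follows as before. ∎

## V. Analysis of the Controller Order

We now show that the estimates remaining in Theorem 2 are needed, whatever update law or feedback is used.

**Theorem 3.**

*(i) For every $p\ge1$ there is a smooth plant with one aCBF and one initial state on which every safe controller has order at least $p$. This plant satisfies the hypotheses of Theorem 2(a), with $k$ smooth and $Q$ positive definite.*

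*(ii) For all $p>N\ge2$ there is a smooth plant with $N$ aCBFs on which every safe, uniformly bounded controller has order at least $N(p-N)$. The barriers act through separate inputs, satisfy (8), and have bounded $\Omega$. Theorem 1 provides a safe, uniformly bounded controller of order $Np$ for this plant.*

We use the Borsuk–Ulam theorem [16] in the following form: *if $d<D$, every continuous map from a sphere about the origin of a $D$-dimensional normed space to $\mathbb R^d$ takes equal values at some pair of antipodal points.*

Both plants are built from one block. The block first loses safety margin along a direction $\phi$, which then fades from the state. To recover the margin, the controller must steer a setting $s$ to that direction before the parameter acts again.

### A. The Block

Fix $c\ge1$ and $\psi_0=0$, and set
$$\gamma=32c^2,\qquad L=\tfrac12\log(2\gamma),\qquad\bar y=(c+2)^2.$$
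Let $b$ be smooth and nondecreasing, with $b=0$ on $(-\infty,0]$, $b=1$ on $[1,\infty)$ and $b'(1/2)>0$.

The plant has a clock state $\sigma\in[0,7]$ with $\sigma(0)=0$. Its rate $\dot\sigma\ge0$ is a smooth function of the state and involves neither $\theta^\star$ nor $u$. Write $b_j=b(\sigma-j)$, so that $b_j$ rises from $0$ to $1$ while $\sigma\in[j,j+1]$.

Let $E$ select $r$ of the $p$ coordinates, and put $\omega=E\theta^\star$. Define
$$P(a,\omega)=a^\top\omega-\tfrac12|a|^2=\tfrac12|\omega|^2-\tfrac12|a-\omega|^2.$$
The block has states $\phi,s\in\mathbb R^r$ and $y\in\mathbb R$, and an unconstrained input $u\in\mathbb R^r$:
$$\begin{aligned}\dot y&=-\dot b_1P(\phi,\omega)+\dot b_4P(s,\omega)+b_5(\bar y-y),&y(0)&=\tfrac1{32},\\ \dot s&=L\dot b_3(u-s)-b_5s,&s(0)&=0.\end{aligned} \tag{14}$$
These equations have the form (1). The dynamics of $\phi$ are specified later and keep $|\phi|\le1$.

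Every solution satisfies
$$y+b_4|s|\le\bar y. \tag{15}$$
Indeed, $y\le\frac1{32}+c+\frac12$ for $\sigma\le4$. On $[4,5]$ the state $s$ is constant, and the left side gains at most $\max_s(P(s,\omega)+|s|)\le\frac12(c+1)^2$. For $\sigma\ge5$, the quantity $q=y+|s|-\bar y$ obeys $\dot q=-b_5q$. We define $\mathcal X$ by (15), $|\phi|\le1$, and the ranges of the clock variables.

**Lemma 1.** *The block has a smooth aCBF $h$ with gain $\gamma I$ such that:*

1. *the input $u=E\lambda$ satisfies (5), and (8) holds;*
2. *$y$, $s$ and $\psi$ are bounded on the certified region;*
3. *if $|\omega|=1$ and $\phi=\omega$ while $\sigma\in[1,2]$, then membership in $\mathcal C$ at $\sigma=5$ requires $|s-\omega|\le\frac14$ at $\sigma=4$.*

*Proof.* Let $\kappa=(1-b_4)e^{2L(b_3-1)}$, so that $\dot\kappa=2L\dot b_3\kappa-\dot b_4$. Define
$$G(x,\vartheta)=y+\tfrac12(b_1-b_4)|E\vartheta|^2-\tfrac12\kappa|s-E\vartheta|^2.$$
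Along (14) with $\omega=u=E\vartheta$, the terms in $\dot b_3$ and in $\dot b_4$ cancel, and $\kappa b_5=0$. What remains is
$$\dot G=\tfrac12\dot b_1|\phi-E\vartheta|^2+b_5(\bar y-y)\ge0\quad\text{on }\mathcal X. \tag{16}$$

Let $h$ be the Moreau envelope of $G$:
$$h(x,\psi)=\min_{\vartheta}\Big[G(x,\vartheta)+\frac1{2\gamma}|\vartheta-\psi|^2\Big].$$
Since $b_1-b_4-\kappa\ge-1/(2\gamma)$, the bracket is a quadratic in $\vartheta$ with Hessian at least $I/(2\gamma)$. Its minimizer $\vartheta_*$ is therefore unique and smooth, and
$$\nabla_\psi h=(\psi-\vartheta_*)/\gamma,\qquad\nabla_xh=\nabla_xG(x,\vartheta_*).$$
Thus $\vartheta_*$ is the model $\lambda$, and (16) is exactly (5) with $u=E\lambda$. Initially $h(x_0,0)=\frac1{32}>\frac1{64}=c^2/(2\gamma)$. This proves item 1.

Strong convexity gives $H(x,\psi,\theta)\le G(x,\theta)-|\theta-\lambda|^2/(4\gamma)$. Suppose $x\in\mathcal X$ and $H\ge0$ for some $\theta\in B$. Then $-c^2/2\le y\le\bar y$, and (15) gives
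$$b_4|s|+\tfrac12\kappa|s-E\theta|^2+\frac{|\theta-\lambda|^2}{4\gamma}\le\bar y+\frac{c^2}2.$$
Since $b_4+\kappa\ge1/(2\gamma)$, this bounds $s$ and $\lambda$. It then bounds $\psi=\lambda+\gamma\nabla_\vartheta G(x,\lambda)$, which proves item 2.

At $\sigma=5$ we have $G=y$, and so $h=y$ for every $\psi$. Under the hypotheses of item 3, integrating (14) gives $y=\frac1{32}-\frac12|s-\omega|^2$ at that time. As $s$ is constant on $[4,5]$, item 3 follows. ∎

### B. One Barrier

*Proof of Theorem 3(i).* Take one block with $c=1$ and $E=I$, and let
$$\dot\sigma=7-\sigma,\qquad\dot\phi=(\dot b_0-\dot b_2)\theta^\star-b_5\phi,\qquad\phi(0)=0.$$
Then $\phi=(b_0-b_2)\theta^\star$. By Lemma 1, (8) holds and $\Omega$ is compact.

We first check compatibility. Put $\xi=(\phi,s,y-\bar y)$, and take $(\xi,\sigma-7)$ as coordinates, so that the origin is an equilibrium. Let
$$W=\tfrac12|\xi|^2+\tfrac K2(7-\sigma)^2,\qquad Q=|\xi|^2+(7-\sigma)^2,\qquad k=\lambda.$$
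For $\sigma\ge6$ we have $\dot\xi=-\xi$, so (10) holds if $K\ge1$. For $\sigma\le6$, the clock term contributes at most $-K$ to the left side of (10). The other term and $Q$ are bounded on $\Omega$ independently of $K$. So (10) holds for large $K$.

Now suppose a safe controller has order $d<p$, and let $\theta^\star$ range over the unit sphere. When $\sigma=3$, the plant state is $\phi=s=0$, $y=\frac1{32}-\frac12$, whatever $\theta^\star$ is. The controller state at that time depends continuously on $\theta^\star$. By Borsuk–Ulam, it is the same for some pair $\pm\theta^\star$.

On $\sigma\in[3,4]$ the closed loop does not involve the parameter. By uniqueness, both runs reach the same $s$ at $\sigma=4$. Lemma 1 then requires both $|s-\theta^\star|\le\frac14$ and $|s+\theta^\star|\le\frac14$, which is impossible. ∎

### C. Several Barriers

*Proof of Theorem 3(ii).* Write $\theta=(\bar\theta,\theta_1,\dots,\theta_N)$ with $\bar\theta\in\mathbb R^{p-N}$. Take $c=2\sqrt N$ and $N$ blocks with $\omega_i=(\bar\theta,\theta_i)$. The blocks have separate inputs and a common clock, with one further state $\rho\in[0,1]$:
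$$\dot\sigma=(7-\sigma)\big(\rho+(\sigma-\tfrac52)^2\big),\qquad\dot\rho=0,\qquad\dot\phi_i=-b'(\sigma-2)\,\phi_i.$$
The set $X_0$ allows every $\rho\in[0,1]$ and all $|\phi_i(0)|\le1$. By Lemma 1, $\Omega$ is bounded. The inputs $u_i=E_i\lambda_i$ with the laws (7) therefore form a safe, uniformly bounded controller of order $Np$.

For $\rho>0$, the passage through $\sigma\in[2,3]$ multiplies each $\phi_i$ by
$$\beta(\rho)=\exp\Big(-\int_2^3\frac{b'(\sigma-2)\,d\sigma}{(7-\sigma)(\rho+(\sigma-\frac52)^2)}\Big).$$
Since $b'(1/2)>0$, we have $\beta(\rho)\to0$ as $\rho\downarrow0$.

Suppose a safe, uniformly bounded controller has order $d<N(p-N)$. Fix $\rho>0$, and consider the sphere
$$\Sigma=\{a=(a_1,\dots,a_N)\in(\mathbb R^{p-N})^N:\ \max_i|a_i|=\tfrac12\}.$$
For $a\in\Sigma$, start the plant from the unit vectors $\phi_i^a=(a_i,\sqrt{1-|a_i|^2})$.

*The controller must reproduce every $\phi_i^a$.* For each $i$, define a parameter $\theta^{(i)}$ by
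$$\bar\theta=a_i,\qquad\theta_j=\frac{1-a_j^\top a_i}{\sqrt{1-|a_j|^2}}\quad(1\le j\le N).$$
It lies in $B$, because $|\theta^{(i)}|^2\le\frac14+\frac{25}{12}N\le c^2$. It satisfies $\omega_i=\phi_i^a$, and $\omega_j^\top\phi_j^a=1$ for every $j$.

Before $\sigma=4$, the parameter enters the dynamics only through the numbers $\omega_j^\top\phi_j^a$. So $\theta^{(1)},\dots,\theta^{(N)}$ all produce the same closed-loop trajectory up to that time. Let $s_i^a$ be the value of $s_i$ at $\sigma=4$ on this trajectory. Safety under $\theta^{(i)}$ and Lemma 1 give
$$|s_i^a-\phi_i^a|\le\tfrac14\quad\text{for every }i. \tag{17}$$

*It cannot do so with $d$ states.* The controller state at $\sigma=3$ is continuous in $a$. By Borsuk–Ulam, it is the same for some pair $\pm a$. At that time the two closed-loop states differ only in $(\phi_1,\dots,\phi_N)$, by at most $\sqrt N\beta(\rho)$.

The passage from $\sigma=3$ to $\sigma=4$ takes time at most $4/3$ and does not involve the parameter. Both runs stay in a compact set independent of $\rho$ and $a$, since $z$ is uniformly bounded and $|s_i|\le\sup|u|$. Grönwall's inequality gives
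$$|s_i^a-s_i^{-a}|\le C\beta(\rho),$$
with $C$ independent of $\rho$ and $a$.

Choose $i$ with $|a_i|=\frac12$. Then $|\phi_i^a-\phi_i^{-a}|=1$, so (17) forces $|s_i^a-s_i^{-a}|\ge\frac12$. For small $\rho$ this is a contradiction. ∎

*Remark 3.* On this plant, (7) moves only $p-N+1$ coordinates of each estimate. The separate-estimate design thus has $N(p-N+1)$ active states, which is within one state per barrier of the lower bound. Uniform boundedness is used only to stop the controller from amplifying the vanishing trace of $\phi$ left in the plant.

## VI. Comparison on a Planar System

Consider the plant with matched uncertainty
$$\dot x_1=-x_1(1+x_2+\theta^\star x_2+u),\qquad\dot x_2=\theta^\star x_2+u,\qquad u\in\mathbb R, \tag{18}$$
with $V_a=\frac12|x|^2$, $h=\frac12(1-x_1^2)$ and $Q=|x|^2$. For a known parameter $\vartheta$, the input $u=-(1+\vartheta)x_2$ gives $\dot x=-x$. So $V_a$ is an aCLF and $h$ is an aCBF for all gains, and their constraints are jointly feasible whenever $\hat\theta=\psi$.

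**Theorem 4.** *Consider (18) with $0<|x_1(0)|<1$, and let $\psi$ follow (7) with gain $\gamma>0$. Write $\tilde\psi=\theta^\star-\psi$.*

*(i) If $\tilde\psi(0)>1$ and $x_2(0)>1/(\tilde\psi(0)-1)$, then under every locally integrable input satisfying (5), $x_2$ grows at least exponentially for as long as the solution exists.*

*(ii) Let $\theta^\star=\psi(0)=\hat\theta(0)=-2$, $x_2(0)\ge2$, and $a:=\sqrt\gamma\,|x_1(0)|>2$. Under the QP (9), with any aCLF gain and any penalty $J$, we have $x_2(t)\ge e^{(a-2)t}$ for all $t\ge0$.*

*Proof.* The equation for $x_1$ is linear and homogeneous in $x_1$, so $x_1$ never vanishes. Hence (5) and (7) become
$$u\ge\ell:=-1-(1+\psi)x_2,\qquad\dot{\tilde\psi}=\gamma x_1^2x_2.$$
In particular, $\dot x_2\ge(\tilde\psi-1)x_2-1$, and $\tilde\psi$ is nondecreasing while $x_2>0$. Part (i) follows by comparison with $\dot w=(\tilde\psi(0)-1)w-1$.

For (ii), $H$ is nondecreasing and $\tilde\psi(0)=0$, so $|x_1|<1$ throughout. Consider the maximal initial interval on which $x_2>1$. There $\psi\le-2$, so $\ell\ge x_2-1>0$. The coefficient of $u$ in the Lyapunov constraint is $x_2-x_1^2>0$. Raising $u$ above $\ell$ therefore increases $|u|$ and cannot reduce the slack, so the QP selects $u=\ell$.

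With this input, $\dot x_1=-\tilde\psi x_1x_2$, and $\gamma x_1^2+\tilde\psi^2=a^2$ is conserved. In the time variable $\zeta=\int_0^tx_2\,dt$,
$$\frac{d\tilde\psi}{d\zeta}=a^2-\tilde\psi^2,\qquad\frac{dx_2}{d\zeta}=\tilde\psi-1-\frac1{x_2}\ge\tilde\psi-2.$$
Thus $\tilde\psi=a\tanh(a\zeta)$, and
$$x_2\ge2+\log\cosh(a\zeta)-2\zeta\ge2-\log2+(a-2)\zeta.$$
So $x_2$ never returns to $1$. The solution is global because $\dot x_2\le ax_2$. Finally, $\dot\zeta=x_2\ge1+(a-2)\zeta$ gives $x_2\ge e^{(a-2)t}$. ∎

*Remark 4.* Part (i) does not involve the Lyapunov estimate, so pausing or redesigning that estimate cannot help. The relaxed constraint of [3], used without its set-membership updates, admits the same failure on another plant. Take $\dot x=\theta^\star x+u$ and $h=1+x$, with the constraint $\psi x+u\ge-\alpha\cdot(h-\Delta)$ for constants $\alpha>0$ and $\Delta\in[0,1]$. The input $u=-(\psi+\alpha)x$ satisfies it and stabilizes the model. Yet $\dot{\tilde\psi}=\gamma x$ and $\dot x\ge(\tilde\psi-\alpha)x-\alpha$. So $x$ diverges whenever $\tilde\psi(0)>\alpha$ and $x(0)>\alpha/(\tilde\psi(0)-\alpha)$.

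**Single-estimate controller.** Theorem 2(b) applies to (18) with $W=V_a$, and gives
$$u=-(1+\psi)x_2,\qquad\dot\psi=\gamma x_2\big(\varepsilon x_2-(1+\varepsilon)x_1^2\big). \tag{19}$$
Take $x(0)=(\frac12,2)$, $\psi_0=-2$, $c=1$ and $\gamma=25$. The proof of Theorem 2 has $\mu=0.355$ and $M=17/8$, so $\varepsilon=1/20$ is admissible. For every $\theta^\star\in[-3,-1]$, the controller (19) keeps $|x_1|<1$ and drives $x$ to the origin. With the same barrier, gain and initial state, and with $\theta^\star=-2$, the two-estimate QP gives $x_2(t)\ge e^{t/2}$.

## VII. Conclusion

Under a strict gain condition, compatibility and the boundedness hypotheses of Theorem 2, convergence can be added to an aCBF design without adding a state. For one barrier this lowers the order from $2p$ to $p$, which is optimal in the worst case. It also avoids the divergence that separate estimates can cause. For uniformly bounded controllers, each of $N$ barriers can require nearly a full estimate when $p$ is large compared with $N$. Two questions remain open: the exact worst-case order for several barriers, and whether one estimate suffices for compatible aCLF–aCBF pairs outside Theorem 2 and Proposition 1.
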